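\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The mixing advantage over $r$ manufacturers is $1+O(1/r^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected maximum of $n$ independent non-negative random variables with finite means is known to be at most $2-1/n$ times the best expected maximum of $n$ independent copies of one of them. We ask what is left of this factor when the $n$ copies may be taken from $r$ of the variables. The worst-case factor is then $1+\Theta(1/r^2)$, uniformly in $n\geq2r$, and the upper bound holds with numbers of copies fixed before the distributions are known. If instead the copies must form $k\geq3$ batches of a common size $m\geq2$, the worst-case factor is $1+\Theta((\log\log k)^2/k)$.
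\end{abstract}

\maketitle

\section{Introduction}

Think of an archive that is copied onto $n$ disks and survives as long as one of them does. The disks fail independently, and each manufacturer has its own lifetime distribution. Hamza, Jagers, Sudbury and Tokarev \cite{HJST} showed that mixing manufacturers can multiply the expected life of the archive by almost $2-1/n$, and by no more, compared with buying all disks from the best single manufacturer.

A buyer is unlikely to face only these two extremes. She may be willing to deal with five or ten manufacturers, but not with $n$. How much of the mixing advantage does she give up? And does it matter how she divides her order?

Following \cite{HJST}, an $n$-assembly is a family of $n$ independent random variables, and its performance is the expectation of its maximum. We call a group of identically distributed components a batch (a similar assembly in \cite{HJST}). We show that the worst relative loss from using $r$ manufacturers is of order $1/r^2$ as soon as $n\geq2r$. This order is achieved by batches of graded sizes that depend on $n$ and $r$ only. The obvious plan, $k$ batches of equal size, is far worse: for any size $m\geq2$ its worst loss is of order $(\log\log k)^2/k$.

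We know of no earlier bound for either problem other than the factor $2-1/n$. Assemblies of $k$ equal batches appear in \cite[Corollary 3]{HJST}, but are compared there with a single batch. The comparison with a single batch is refined for bounded variables in \cite{HS}. In \cite{TB}, the performance is shown to be a concave function of the numbers of components of each type, and the optimal mix of two types is studied. In \cite{KR} and \cite{MNPS}, scores such as the performance of a batch are used to select, without repetition, a team within a constant factor of the best. For a general concave function of bounded curvature on a simplex, restricting to $r$ non-zero coordinates costs $O(1/r)$, and that rate cannot be improved \cite{Cla}. The faster rate found here is due to the monotonicity of distribution functions.

Several of our tools come from other subjects. The bound for graded batches uses the pigeonhole method of partial colouring of Beck \cite{Beck}. The upper bound for equal batches adapts the iterated rounding and geometric grouping of Karmarkar and Karp \cite{KK}. The matching example follows the plan of \cite{EPR}, where rescaled copies of a system of large discrepancy give a squared-logarithmic lower bound for such rounding in bin packing. Our system is built from Haar functions, whose large discrepancy is known (see \cite{Kun}).

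\subsection*{Notations and Assumptions}
The variables $X_1,\ldots,X_n$ are independent, non-negative, of finite mean and not all almost surely zero, and $X_{(n)}$ is their maximum. Let $\nu=(n_1,\ldots,n_k)$ be a partition of $n$. We write $M_\nu$ for the best performance of an $n$-assembly made of batches of sizes $n_1,\ldots,n_k$, each batch having the law of one of the $X_i$. Different batches may share a law. The mixing factors that we study are
$$\theta(\nu)=\sup\frac{\mathbb{E}[X_{(n)}]}{M_\nu}\quad\mbox{and}\quad
\theta_{n,r}=\sup\frac{\mathbb{E}[X_{(n)}]}{\max\{M_\nu:\nu\mbox{ has at most $r$ parts}\}},$$
where the suprema are over all $n$-assemblies. Theorem 1 of \cite{HJST} and its sharpness give $\theta_{n,1}=2-1/n$. In particular $\theta(\nu)<2$ for every $\nu$.

Given distribution functions $F_1,\ldots,F_d$ and $x\in[0,\infty)^d$, put $|x|=\sum_ix_i$ and
$$H_i=-\log F_i,\qquad H_x=\sum_ix_iH_i,\qquad P(x)=\int_0^\infty\big(1-e^{-H_x(t)}\big)dt.$$
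If $ax$ is an integer vector, then $P(x)$ is the performance of the assembly with $ax_i$ components of distribution $F_i^{1/a}$. We then say that we count in units of $a$ components. The function $P$ is non-decreasing in each coordinate, and $P(\lambda x)\geq\lambda P(x)$ for $0\leq\lambda\leq1$. We set $\phi(u)=e^{-u}-1+u\geq0$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{The Mixing Factors for Several Batches}

\subsection{The Main Results}

\begin{theorem}\label{Graded}
For all $n,r\geq1$ there is a partition $\nu$ of $n$ into at most $r$ parts such that
$$\theta_{n,r}\leq\theta(\nu)\leq1+\frac{C}{r^2}.$$
If $n\geq2r$, then $\theta_{n,r}\geq1+c/r^2$.
\end{theorem}

Thus, for $n\geq 2r$, choosing the batch sizes after seeing the distributions improves the worst loss by at most a constant factor. The sizes cannot, however, be taken equal.

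\begin{theorem}\label{Equal}
Let $k\geq3$ and $m\geq2$, and let $\nu=(m,\ldots,m)$ have $k$ parts. Then
$$1+c\,\frac{(\log\log k)^2}{k}\leq\theta(\nu)\leq1+C\,\frac{(\log\log k)^2}{k}.$$
\end{theorem}

\begin{corollary}
As $\varepsilon\to0$, the least number of manufacturers that guarantees a mixing factor of at most $1+\varepsilon$ for all $n$ is of order $\varepsilon^{-1/2}$. The least number of batches of a common size $m\geq2$ that guarantees this factor is of order $\varepsilon^{-1}(\log\log(1/\varepsilon))^2$.
\end{corollary}

For large assemblies we can locate the constant in Theorem \ref{Graded} for $\theta_{n,r}$ within a factor of two.

\begin{theorem}\label{Large}
If $r\to\infty$ and $n/r^3\to\infty$, then
$$\frac{\pi^2}{24}-o(1)\leq r^2(\theta_{n,r}-1)\leq\frac{\pi^2}{12}+o(1).$$
\end{theorem}

\begin{remark}
We do not know whether $r^2(\theta_{n,r}-1)$ converges in this regime. The constants in Theorems \ref{Graded} and \ref{Equal} have not been optimised.
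\end{remark}

\subsection{Four Examples}
The examples below prove all the lower bounds. The last three rest on a change of time which produces an optimal assembly, together with an exact formula for the cost of departing from it.

\begin{lemma}\label{Time}
Let $h_1,\ldots,h_d:[0,\infty)\to[0,\infty)$ be non-increasing and right-continuous, with bounded supports and equal integrals. Write $h_z=\sum_iz_ih_i$ and fix $x\in[0,\infty)^d$. There are distribution functions $F_1,\ldots,F_d$ of bounded non-negative variables such that, for all $z\in[0,\infty)^d$ with $|z|=|x|$,
$$P(x)=\int_0^\infty(e^{h_x}-1)\,ds\quad\mbox{and}\quad P(x)-P(z)=\int_0^\infty\phi(h_z-h_x)\,ds.$$
\end{lemma}
\begin{proof}
Let $t(s)=\int_0^se^{h_x}$ and define $F_i(t(s))=e^{-h_i(s)}$. Then $P(z)=\int(1-e^{-h_z})e^{h_x}ds$. Both formulas follow, because $\int(h_z-h_x)\,ds=0$.
\end{proof}

Whenever this lemma is used, we write $\Delta=h_z-h_x$.

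\begin{enumerate}

\item \emph{A wasted batch.} This is a variant of the second example of \cite{HJST}. Let $n=km$ with $m\geq2$. Let $X_1=1/k$, and let each of the other variables equal $1/(n\varepsilon)$ with probability $\varepsilon$ and $0$ otherwise. As $\varepsilon\to0$, the performance of an $n$-assembly with $j$ components of the second kind tends to $j/n+1/k$ if $j<n$, and to $1$ if $j=n$. When $j$ is a multiple of $m$, this limit is at most $1$. Hence
$$\theta(m,\ldots,m)\geq1+\frac1k-\frac1n\geq1+\frac1{2k}.$$
It therefore suffices to prove the lower bound of Theorem \ref{Equal} for large $k$.

\item \emph{The lower bound of Theorem \ref{Graded}.} Let $d=2r\leq n$, $s_i=1+i/d$ and $h_i=s_i^{-1}1_{[0,s_i)}$ for $1\leq i\leq d$. Count in units of $n$ components, and choose $x$ with $nx$ integer, $|x|=1$ and all $x_i\geq1/(2d)$. If $|z|=1$, then $0\leq h_z\leq1$. Hence $P(x)\leq e-1$, $|\Delta|\leq1$ and $\phi(\Delta)\geq\Delta^2/3$.

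If $z_i=0$, then $\Delta$ jumps by $x_i/s_i\geq1/(4d)$ at $s_i$. So $|\Delta|\geq1/(8d)$ on one of the two intervals of length $1/(2d)$ adjacent to $s_i$. An assembly with at most $r$ laws has $z_i=0$ for at least $r$ indices, and therefore
$$P(x)-P(z)\geq\frac{r}{384\,d^3}=\frac1{3072\,r^2}.$$

\item \emph{The lower bound of Theorem \ref{Equal}.} Count in units of $m$ components. Let $D$ be the largest integer with $11\cdot6^D\leq\log k$, and assume $D\geq1$. Let $I=[a,b)$ range over the $2^D-1$ dyadic subintervals of $[0,1)$ of length greater than $2^{-D}$. The Haar function $\chi_I$ equals $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. Put
$$g_I=2\cdot1_{[0,1+(a+b)/2)}+1_{[0,3-b)}+1_{[0,3-a)}.$$
This function is non-increasing, equals $4$ on $[0,1)$, vanishes on $[3,\infty)$ and has integral $8$. Moreover,
\begin{equation}\label{Fold}
g_I(1+y)+g_I(3-y)=4+\chi_I(y)\quad\mbox{for almost all }y\in(0,1).
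\end{equation}
For $4\leq j\leq D+3$ let $\sigma_j=3^{-j}$, and set
$$h_{j,I}(s)=\frac{g_I(s/\sigma_j)}{8\sigma_j},\qquad x_{j,I}=\frac{\lfloor m/2\rfloor}{m}\in\Big[\frac13,\frac12\Big].$$
Add one more function, $h_0=k^{-1}1_{[0,k)}$, with the weight $x_0>0$ that makes $|x|=k$. All these functions have integral $1$, and $mx$ is an integer vector. We have $h_x\leq1+11\cdot6^D\leq1+\log k$ everywhere, and $h_x\leq1_{[0,k)}$ on $[1/27,\infty)$. So $P(x)\leq ek/27+(e-1)k\leq2k$.

An assembly of $k$ batches is an integer vector $z$ with $|z|=k$, so that $|z_{j,I}-x_{j,I}|\geq1/3$ for all $j$ and $I$. Fix $j$ and write $\sigma=\sigma_j$. On $(\sigma,3\sigma)$, the functions $h_0$ and $h_{j',I}$ with $j'\neq j$ are constant. By (\ref{Fold}) there is a constant $\kappa$ such that, almost everywhere,
$$\frac{\Delta(\sigma(1+y))+\Delta(\sigma(3-y))}2=\kappa+Z(y),\qquad Z=\frac1{16\sigma}\sum_I(z_{j,I}-x_{j,I})\chi_I.$$
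Let $A=\int_0^1e^{-Z}$. Since $\phi$ is convex and $\int_0^1Z=0$,
$$\int_\sigma^{3\sigma}\phi(\Delta)\,ds\geq2\sigma\int_0^1\phi(\kappa+Z)\,dy=2\sigma(Ae^{-\kappa}-1+\kappa)\geq2\sigma\log A.$$
On each $I$, the Haar functions of longer intervals are constant. Integrating out the $D$ generations one at a time, shortest intervals first, gives $A\geq\cosh^D(1/(48\sigma))$. As $\log\cosh u\geq u-\log2$ and $\sigma\leq1/81$,
$$2\sigma\log A\geq D\Big(\frac1{24}-2\sigma\log2\Big)\geq\frac D{48}.$$
The $D$ intervals $(\sigma_j,3\sigma_j)$ are disjoint. Hence $P(x)-P(z)\geq D^2/48$ and $\theta(m,\ldots,m)\geq1+D^2/(96k)$, where $D$ is of order $\log\log k$.

\item \emph{The lower bound of Theorem \ref{Large}.} Put
\begin{equation}\label{Angle}
y(\alpha)=-2\log\sin\alpha,\qquad0<\alpha\leq\pi/2,
\end{equation}
and $s(\alpha)=\tan\alpha-\alpha$, so that $ds=\tan^2\alpha\,d\alpha$. Fix $0<\varepsilon<\pi/4$; the error terms below may depend on it. Let $h(s(\alpha))=y(\max(\alpha,\varepsilon))$ for $\alpha<\pi/2-\varepsilon$, and let $h=0$ from there on. Then
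$$\int_0^\infty(e^h-1)\,ds\leq\int_0^{\pi/2}\cot^2\alpha\,\tan^2\alpha\,d\alpha=\frac\pi2.$$
We can write $h(s)=\int u^{-1}1_{s<u}\,\omega(du)$, where $\omega(du)=-u\,dh(u)$ has finite mass $w$ and compact support in $(0,\infty)$. Let $u_i$ be an $i/n$-quantile of $\omega/w$ in this support, let $h_i=w(nu_i)^{-1}1_{[0,u_i)}$ for $1\leq i\leq n$, and let $x=(1,\ldots,1)$. Integration by parts gives $\sup|h_x-h|=O(1/n)$, and so $P(x)\leq\pi/2+o(1)$.

If $z$ has at most $r$ non-zero coordinates, then $h_z$ takes at most $r+1$ values, say $y(\alpha_0),\ldots,y(\alpha_r)$. Let $\delta(\alpha)=\min(r^{-1/2},\min_j|\alpha-\alpha_j|)$. Since $y$ is monotone with $y'=-2\cot\alpha$, we have, uniformly in $z$ and in $\varepsilon<\alpha<\pi/2-\varepsilon$,
$$|\Delta(s(\alpha))|\geq(2-o(1))\,\delta(\alpha)\cot\alpha-O(1/n).$$
Now $\phi(u)\geq\phi(|u|)$, $\phi$ increases on $[0,\infty)$, and $\phi(u)\sim u^2/2$ at $0$. Therefore
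$$P(x)-P(z)\geq(2-o(1))\int_\varepsilon^{\pi/2-\varepsilon}\delta^2\,d\alpha-O(1/n).$$
For $v<r^{-1/2}$, the set $\{\delta\leq v\}$ has measure at most $2(r+1)v$. With $\ell=\pi/2-2\varepsilon$, the usual computation of scalar quantisation gives
$$\int_\varepsilon^{\pi/2-\varepsilon}\delta^2\,d\alpha\geq\int_0^{\ell/(2r+2)}2v\big(\ell-2(r+1)v\big)dv=\frac{\ell^3}{12(r+1)^2}.$$
Thus $\liminf r^2(\theta_{n,r}-1)\geq\ell^3/(3\pi)$, which tends to $\pi^2/24$ as $\varepsilon\to0$.

\end{enumerate}

\subsection{The Proofs}
It remains to prove the upper bounds. We use Propositions \ref{Pin} and \ref{Double}, which are proved in Section 3, and three simple observations.

First, since $\theta(\nu)<2$, we may assume that $r$ and $k$ are large.

Second, changing each distribution function by at most $\varepsilon$ in $L^1$ changes the performance of an $n$-assembly by at most $n\varepsilon$. We may therefore assume that all laws are \emph{regular}: each $H_i$ is finite and continuous on $[0,\infty)$ and has bounded support.

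Third, suppose that a random sub-assembly, chosen independently of the lifetimes, keeps each component with probability at least $\lambda$. It keeps the longest-lived one with probability at least $\lambda$, so some outcome of the choice has at least $\lambda$ times the original performance. We refer to this as \emph{thinning}.

\begin{proof}[Proof of the upper bound in Theorem \ref{Graded}]
If $n\leq r$, take batches of size $1$. Otherwise we start from batches of size $1$ and double their size repeatedly, leaving a prescribed number behind at each size.

Let $u=r/5$, define the integer $K$ by $u\leq n2^{-K}<2u$, and let $J=\min(K,\lceil2\log_2u\rceil)$. Let $n'$ be the largest multiple of $2^{K-J}$ not exceeding $n$, and thin the assembly to $n'$ components. The relative loss is $0$ if $J=K$, and at most $2^{K-J}/n\leq u^{-3}$ otherwise.

Put $N_K=n'$. For $j=K,\ldots,1$ put $N_{j-1}=(N_j-R_j)/2$, where $R_j$ is chosen as follows. If $j>J$, then $N_j$ is even and $R_j=0$. If $j\leq J$, then $R_j$ is the least integer with the parity of $N_j$ such that $R_j\geq2^{-j/6}u/4$. For $u\geq12$,
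$$n-n'+\sum_{j=1}^JR_j2^{K-j}\leq2^K(u/4+3)\leq n/2.$$
Hence $N_j2^{K-j}\geq n/2$, and so $N_j\geq u2^{j-1}\geq R_j$ for $j\geq1$.

At stage $j$ we have $N_j$ batches of size $2^{K-j}$. Proposition \ref{Double} replaces them by $R_j$ batches of that size, which are not touched again, and $N_{j-1}$ batches of twice that size. The relative losses add up to at most
$$C\sum_{j>J,\ j\leq K}(u2^j)^{-4/5}+C\sum_{j=1}^J(u2^j)^{-1/2}(u2^{-j/6})^{-3/2}\leq Cu^{-12/5}+Cu^{-2}\sum_{j\geq1}2^{-j/4}.$$
Here we used that $2^J\geq u^2$ unless the first sum is empty. The total is at most $C/r^2$.

Finally, if $n'<n$, add one batch of size $n-n'$. As $N_0<2u$ and $\sum_{j\geq1}2^{-j/6}<9$, the number of batches is at most $1+2u+9u/4+2J$, which is at most $r$ for large $r$. Their sizes depend only on $n$ and $r$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Equal}]
Count in units of $m$ components. Let $x$ maximise $P$ over all non-negative real vectors with $|x|=k$. Then $P(x)\geq\mathbb{E}[X_{(n)}]$, and we rescale time so that $P(x)=k$. Discard the laws with $x_i=0$. By optimality, the partial derivatives $\int H_ie^{-H_x}dt$ are all equal. Since $\int H_xe^{-H_x}dt\leq P(x)=|x|$, their common value is at most $1$.

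Let $L=\log k$, $S=\log(8L)$ and $t_0=\min\{t\geq0:H_x(t)\leq L\}$. For large $k$ we have $2\leq S<L$. Also $t_0(1-1/k)\leq P(x)$, so $t_0\leq2k$. Let $\mu$ be the measure $e^{-H_x}dt$ on $[t_0,\infty)$. Then
\begin{equation}\label{Price}
\int H_f\,d\mu\leq|f|\quad\mbox{for every vector }f\geq0.
\end{equation}

\emph{One step of rounding.} Let $q\geq S$ be a power of $2$, and let $f\geq0$ satisfy
\begin{equation}\label{Inv}
|f|\leq8q\quad\mbox{and}\quad H_f(t_0)\leq8L.
\end{equation}
Put $a_q=8L$ if $q\geq L$ and $a_q=1$ otherwise, and let $\lambda_q=(8L/a_q)^{1/q}$. Let $T=\{t\geq t_0:H_f(t)\leq a_q\}$. Apply Proposition \ref{Pin} to $f$ with the levels
$$a_q(j/q)^2\quad\mbox{and}\quad a_q\lambda_q^j,\qquad1\leq j\leq q,$$
and the three functionals $|z|$, $H_z(t_0)$ and $\int_TH_z\,d\mu$. We get a vector $f'$ with at most $2q+3\leq4q$ non-zero coordinates. Define $E_q=(H_{f'}-H_f)1_T$. On $[t_0,\infty)\setminus T$, both $H_f$ and $H_{f'}$ lie between two levels of ratio $\lambda_q$. Hence
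\begin{equation}\label{Step}
\lambda_qH_{f'}\geq H_f+E_q\quad\mbox{on }[t_0,\infty).
\end{equation}
On $T$, both functions are at most $a_q$ and their square roots differ by at most $\sqrt{a_q}/q$. So $E_q^2\leq2a_qq^{-2}(H_f+H_{f'})1_T$. With (\ref{Price}), this gives
\begin{equation}\label{Err}
\int E_q\,d\mu=0,\qquad|E_q|\leq\frac{2a_q}q,\qquad\int E_q^2\,d\mu\leq\frac{32a_q}q.
\end{equation}
Now set aside the integer part of $\lambda_qf'$, take its fractional part as the new $f$, and halve $q$.

\emph{The iteration.} Start with $f=x$ and a power of two $q\geq k$, and repeat the step until $q<S$. The first condition in (\ref{Inv}) persists, because the new $f$ has at most $4q$ non-zero coordinates, each less than $1$. The second persists because a step multiplies $H_f(t_0)$ by at most $\lambda_q\leq e^{S/q}$, and the product of these factors is at most $e^2<8$. At the end, round up the fewer than $8S$ non-zero coordinates of $f$ and add all the vectors set aside. Call the resulting integer vector $z$.

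A step with $q\geq L$ has $\lambda_q=1$ and leaves the total weight unchanged. There are at most $2S$ other steps, and each adds at most $8q(e^{S/q}-1)\leq16S$ to the total weight. Therefore
$$k\leq|z|\leq k+40S^2.$$
Summing (\ref{Step}) gives $H_z\geq H_x+E$ on $[t_0,\infty)$, where $E=\sum_qE_q$. The numbers $a_q/q$ form two geometric progressions of ratio $2$, both bounded by $8$. By (\ref{Err}) and the triangle inequality, $\int E\,d\mu=0$, $|E|\leq C$ and $\int E^2d\mu\leq C$. Consequently
$$\int_{t_0}^\infty\big(e^{-H_z}-e^{-H_x}\big)dt\leq\int(e^{-E}-1)\,d\mu=\int\phi(E)\,d\mu\leq C.$$
If $t_0>0$, then $H_x(t_0)=L$, so that $e^{-H_z}\leq e^{-H_z(t_0)}\leq C/k$ on $[0,t_0]$. This interval also contributes at most $C$, and we conclude that $P(z)\geq k-C$. Thinning to $k$ of the $|z|$ batches gives
$$M_\nu\geq\frac{k}{k+40S^2}\,(k-C)\geq\Big(1-\frac{CS^2}k\Big)\mathbb{E}[X_{(n)}].$$
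Since $S$ is of order $\log\log k$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{Large}]
Count in units of $n$ components, so that the given assembly is a vector $x$ with $|x|=1$. Let $\psi(y)=1-e^{-y}$. For a set $\Gamma$ of at most $r-2$ positive levels, let $\psi_\Gamma$ interpolate $\psi$ linearly between the points of $\Gamma\cup\{0\}$ and be constant after the last one. By concavity, $\psi_\Gamma\leq\psi$, and adding levels can only increase $\psi_\Gamma$.

Let $b(t)$ be the slope of $\psi_\Gamma$ on the cell containing $H_x(t)$, with cells as in Proposition \ref{Pin}. Apply that proposition with the functionals $|z|$ and $\int bH_z\,dt$. It gives $z$ with at most $r$ non-zero coordinates and $|z|=1$, for which $\psi_\Gamma(H_z)-\psi_\Gamma(H_x)=b\,(H_z-H_x)$ has integral zero. Thus
\begin{equation}\label{Chord}
P(z)\geq\int_0^\infty\psi_\Gamma(H_x)\,dt.
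\end{equation}

We choose $\Gamma$ at random. Let $K=\lfloor r^{1/4}\rfloor$, $q=r-2K^3-2$ and $\gamma=\pi/(2q)$, and let $U$ be uniform on $(0,1)$. With $y(\alpha)$ as in (\ref{Angle}), put $y_-=y(\pi/2-K\gamma)$ and $y_+=y(K\gamma)$. Both $y_-$ and $e^{-y_+}$ are $O(K^2\gamma^2)$. The levels are
$$y((j-U)\gamma)\quad(1\leq j\leq q),\qquad\frac{jy_-}{K^3}\ \mbox{ and }\ y_++\log\frac{K^3}j\quad(1\leq j\leq K^3).$$
For $y\leq y_-$, the bound $|\psi''|\leq1$ gives $\psi(y)-\psi_\Gamma(y)\leq yy_-/K^3$. For $y\geq y_+$, the gap is at most the increment $e^{-y_+}/K^3$ of $\psi$ between levels of the third kind. In both ranges the gap is $O(\gamma^2/K)\psi(y)$.

Now let $y=y(\alpha)$ with $K\gamma<\alpha<\pi/2-K\gamma$. The two neighbours of $\alpha$ among the angles $(j-U)\gamma$ are at distances $V\gamma$ and $(1-V)\gamma$, where $V$ is uniform on $(0,1)$. Between them, sine and cosine vary by factors $1+O(1/K)$. Since $|y'|=2\cot\alpha$, $|\psi''(y)|=\sin^2\alpha$ and $\psi(y)=\cos^2\alpha$, the error formula for linear interpolation gives
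$$\psi(y)-\psi_\Gamma(y)\leq(2+O(1/K))\,V(1-V)\,\gamma^2\,\psi(y).$$
The mean of $V(1-V)$ is $1/6$. Hence $\mathbb{E}[\psi_\Gamma(y)]\geq(1-(1/3+o(1))\gamma^2)\psi(y)$, uniformly in $y\geq0$. As $\gamma\sim\pi/(2r)$, some choice of $\Gamma$ in (\ref{Chord}) gives
$$P(z)\geq\Big(1-\frac{\pi^2/12+o(1)}{r^2}\Big)P(x).$$
Take $\lceil(n-r)z_i\rceil$ components with the $i$th law, and make the total up to $n$ with a law already in use. The performance is at least $(1-r/n)P(z)$, and $r/n=o(r^{-2})$.
\end{proof}

\section{Comparison Results}

This section contains the operations that simplify an assembly at little cost in performance. All laws are assumed regular. The first operation applies to fractional assemblies. It uses Carath\'eodory's theorem to preserve finitely many linear quantities, as is customary in the construction of quadrature rules. Monotonicity then gives control at all times.

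\begin{proposition}\label{Pin}
Let the levels $0<y_1<\ldots<y_p$ divide $[0,\infty)$ into the cells $[0,y_1],(y_1,y_2],\ldots,(y_p,\infty)$. Let $x\in[0,\infty)^d$, and let $p'$ linear functionals on $\mathbb{R}^d$ be given. There is $z\in[0,\infty)^d$, with at most $p+p'$ non-zero coordinates, such that each functional takes the same value at $z$ and $x$ and, for every $t\geq0$, $H_z(t)$ lies in the closure of the cell containing $H_x(t)$.
\end{proposition}
\begin{proof}
Let $t_j=\min\{t\geq0:H_x(t)\leq y_j\}$. To the $p'$ required equations add the $p$ equations $H_z(t_j)=H_x(t_j)$. This linear system has the non-negative solution $x$. By Carath\'eodory's theorem for cones, it has a non-negative solution $z$ with at most $p+p'$ non-zero coordinates. If $H_x(t)\leq y_j$, then $t\geq t_j$ and $H_z(t)\leq H_z(t_j)\leq y_j$. If $H_x(t)>y_j$, then $t<t_j$, and continuity gives $H_z(t)\geq H_z(t_j)=y_j$.
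\end{proof}

Rounding a fractional assembly can be too expensive when $n$ is comparable to $r$. The next operation works with whole batches. To duplicate a batch is to add an independent copy of it.

\begin{proposition}\label{Swap}
There is an absolute constant $p_0$ with the following property. Consider $p\geq p_0$ disjoint batches in an assembly of performance $Q$, and let $G$ be the gain in performance from duplicating all $p$ of them. There are disjoint sets $A$ and $B$ of these batches, with $|A|=|B|\geq p/20$, such that duplicating those in $A$ and removing those in $B$ lowers the performance by at most
$$C\big(\sqrt{GQ}\,p^{-2}+Q\,p^{-4}\big).$$
\end{proposition}
\begin{proof}
Let $F$ be the distribution function of the maximum of the whole assembly. For a set $A$ of the $p$ batches, let $e^{-Y_A}$ be the distribution function of their maximum, and write $Y$ for $Y_A$ when $A$ contains all $p$. Then $G=\int F(1-e^{-Y})\,dt$. Since $Fe^Y\leq1$, we also have $\int F(e^Y-1)\,dt\leq Q$. By the Cauchy--Schwarz inequality,
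\begin{equation}\label{CS}
\int_0^\infty2F\sinh(Y/2)\,dt\leq\sqrt{GQ}.
\end{equation}

Both $Y_A$ and $Y-Y_A$ are continuous and non-increasing, and they vanish eventually. So $Y_A=f_A(Y)$ for a Lipschitz function $f_A$ on $[0,\infty)$ with $f_A(0)=0$ and $0\leq f_A'\leq1$. Put
$$\rho(y)=\sqrt y\,(1+y)\quad\mbox{and}\quad g_A(y)=\int_0^y\frac{f_A'(v)}{\rho(v)}\,dv.$$
We have $\int_0^\infty1/\rho=\pi$. Let $q=\lfloor p/4\rfloor$, and choose $0=y_0<\ldots<y_q=\infty$ so that $1/\rho$ has integral $\pi/q$ between consecutive points. Assign to $A$ the code consisting of $|A|$ and the integers $\lfloor qg_A(y_j)/\pi\rfloor$, $0\leq j\leq q$. These integers start at $0$ and have increments $0$ or $1$, as in the classical entropy bound for Lipschitz functions. There are thus at most $(p+1)2^q$ codes, and some code is shared by at least $2^{3p/4}/(p+1)$ sets.

At most $\sum_{i\leq p/10}\binom pi\leq2^{p/2}$ sets differ from a given one in $p/10$ elements or fewer. For large $p$, two sets $A'$ and $B'$ with the same code therefore differ in more than $p/10$ elements. Put $A=A'\setminus B'$ and $B=B'\setminus A'$, so that $|A|=|B|\geq p/20$.

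The function $g=g_{A'}-g_{B'}$ satisfies $|g|\leq\pi/q$ at the points $y_j$, and hence $|g|\leq2\pi/q$ everywhere. Integration by parts gives
$$|f_{A'}(y)-f_{B'}(y)|=\Big|\rho(y)g(y)-\int_0^y\rho'g\Big|\leq\frac{4\pi\rho(y)}q.$$
Thus $\Delta=Y_A-Y_B$ satisfies $|\Delta|\leq C\rho(Y)/p$.

Duplicating $A$ and removing $B$ turns $F$ into $Fe^{-\Delta}$, and the opposite exchange turns it into $Fe^\Delta$. It suffices to bound the average of the two losses, which is $\int F(\cosh\Delta-1)\,dt$. Where $Y\leq4\log p$ we have $|\Delta|\leq1$, provided that $p_0$ is large. There,
$$\cosh\Delta-1\leq\Delta^2\leq Cp^{-2}\,Y(1+Y)^2\leq Cp^{-2}\sinh(Y/2),$$
and by (\ref{CS}) this region contributes at most $C\sqrt{GQ}\,p^{-2}$.

The remaining region, if not empty, is an interval $[0,t_1)$ with $Y(t_1)=4\log p$. On it $F\leq e^{-Y}\leq1/2$, so $t_1\leq2Q$. The functions $Fe^{\pm\Delta}$ are distribution functions, so on $[0,t_1)$ they are bounded by their values at $t_1$, which are at most $ep^{-4}$. This region contributes at most $2eQp^{-4}$.
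\end{proof}

The exchange is cheap when $G$ is small. When $G$ is large, it pays to duplicate all $p$ batches and make room for the copies by thinning. Combining the two cases gives the result used in the proof of Theorem \ref{Graded}.

\begin{proposition}\label{Double}
Suppose that an assembly contains $N\geq1$ disjoint batches of size $b$, and let $0\leq R\leq N$ have the parity of $N$. These batches can be replaced by $R$ batches of size $b$ and $(N-R)/2$ batches of size $2b$, using only their laws and leaving all other components alone, with a relative loss in performance of at most
$$C\,N^{-1/2}\max(R,N^{1/5})^{-3/2}.$$
\end{proposition}
\begin{proof}
Call batches of size $b$ single and those of size $2b$ double, and put $T=\max(R,N^{1/5})$. At each stage the $N$ batches have been replaced by $p$ single and $(N-p)/2$ double ones, with $p=N$ at the start. It is enough to reach $p\leq R$, because a double batch can be split into two single ones. Let $Q$ be the current performance, and $G$ the gain from duplicating the $p$ single batches.

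We can always \emph{finish} as follows. Duplicate all the single batches, which gives $(N+p)/2$ double ones. Keep $\lfloor N/2\rfloor$ of these and, if $N$ is odd, one half of another, all chosen uniformly at random. Each of their components is kept with probability $N/(N+p)$, so some choice has performance at least
\begin{equation}\label{Finish}
\frac N{N+p}\,(Q+G).
\end{equation}
The number of single batches is then $0$ or $1$, and by parity it is at most $R$.

As long as $p>R$, use the first of the following rules that applies.
\begin{enumerate}
\item If $p\leq p_0N^{1/5}$, finish. By (\ref{Finish}), the relative loss is at most $p/N\leq p_0N^{-4/5}$. As $R<p$, we have $T\leq p_0N^{1/5}$, so this loss is at most $CN^{-1/2}T^{-3/2}$.
\item If $G\geq pQ/N$, finish. By (\ref{Finish}), there is no loss.
\item Otherwise, apply Proposition \ref{Swap} to the single batches. Those in $A$ become double and those in $B$ disappear, so the new value of $p$ is at most $9p/10$. Since $G<pQ/N$ and $p^5>N$, the relative loss is at most
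$$C\big(N^{-1/2}p^{-3/2}+p^{-4}\big)\leq2C\,N^{-1/2}p^{-3/2}.$$
\end{enumerate}
The values of $p$ at which the third rule is used decrease geometrically and all exceed $T$. The corresponding relative losses therefore add up to at most $CN^{-1/2}T^{-3/2}$. We finish at most once, and the proposition follows.
\end{proof}

\end{document}
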